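\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\journal{~}

\begin{document}
\begin{frontmatter}
\title{A counting proof of per-node error rates for mixed memberships in multi-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Spectral methods estimate the mixed memberships of a multi-layer network from the eigenvectors of an aggregate matrix. Qing (2024) stated per-node error rates for three such methods. We give a short, self-contained proof of the rate $\sqrt{\log(n+L)/(\rho nL)}$ for the sum of adjacency matrices, at full strength and without the original sparsity assumption. The proof consists of a count of walks, a geometric series and a variance identity. It needs no leave-one-out construction, matrix concentration inequality or Davis--Kahan theorem. We also show that the rates stated for the two methods based on squared adjacency matrices are false in general, because they omit a term that no estimator can avoid. The same argument, with one further count, proves them with this term restored.
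\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
A multi-layer network records several kinds of relations among one set of nodes. When a node may divide its membership among communities, as in the model of Airoldi et al.~\cite{airoldi}, one would like to estimate the membership vector of every node with a uniform guarantee. Mao, Sarkar and Chakrabarti \cite{mao} obtained such guarantees for one layer. Qing \cite{qing} proposed three methods for $L$ layers. They are SPSum, which uses the sum of the adjacency matrices, SPSoS, which uses the sum of their squares, and SPDSoS, which uses the debiased sum of squares of Lei and Lin \cite{leilin}. A degree-corrected model was recently treated, with a different estimator, by Park and Arroyo \cite{park}.

The difficulty in proving a per-node rate is to control each row of an empirical eigenvector matrix. One established approach is the leave-one-out method \cite{abbe,chen}, which works down to logarithmic degrees. It introduces an auxiliary matrix for each node, and combines a spectral norm bound, Bernstein's inequality, the Davis--Kahan theorem and an alignment of eigenbases. The alternative proof of the SPSum rate in \cite{qing} takes this route by citing \cite[Theorem 4.2]{chen}. It then appeals to the analysis in \cite{mao}, which rests on the vertex-hunting theorem of Gillis and Vavasis \cite{gillis}. (The first proof in \cite{qing} has a gap; see Remark~\ref{gap}.) For debiased sums of squares with well-conditioned layers, Xie \cite{xie} obtained row-wise bounds by leave-one-out and leave-two-out arguments.

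A second approach expands the eigenvectors in a Neumann series and bounds its terms by the moment method. It was used by Erd\H{o}s, Knowles, Yau and Yin \cite{erdos} and developed for block models in \cite{eldridge,cape,mao}. This is the work closest to ours. We take from it both the series and the use of moments whose order is inversely proportional to the power of the noise matrix. However, the block model results of \cite{eldridge,mao} carry a factor $(\log n)^{\xi}$ with $\xi>1$ and require degrees above $\log^2 n$, so they do not imply the rate in \cite{qing}. This paper makes the following contributions.
\begin{itemize}
\item We prove the SPSum theorem \cite[Theorem 1]{qing} using no outside results beyond Markov's and Weyl's inequalities. A crude form of the classical encoding of walks by new and old steps \cite{furedi} already gives the factor $\sqrt{\log(n+L)}$, and the same count bounds the spectral norm. We apply the series to the membership matrix itself, so population eigenvectors and their alignment never appear.
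\item We analyze vertex hunting and the subsequent matrix inversion together. As in \cite{gillis}, the underlying fact is strong convexity of the squared norm. Moving each vertex of the simplex to the row just selected makes the induction short and the inversion immediate.
\item We give a counterexample to the SPDSoS and SPSoS rates \cite[Theorems 2 and 3]{qing}, and prove corrected rates for all $\rho$, $n$ and $L$.
\end{itemize}

Sections~\ref{sec2} and~\ref{sec3} recall the model and the methods, Section~\ref{sec4} states the results, and Section~\ref{sec5} concludes. All proofs are in \ref{proofs}, whose first subsection contains the entire proof of the SPSum theorem.

\emph{Notation.} Put $[m]=\{1,\ldots,m\}$. A prime denotes transposition and $e_i$ is a standard basis vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|M\|_{\max}$ for the largest absolute entry of $M$, and $\|M\|_{2\to\infty}$ for its largest Euclidean row norm. Eigenvalues $\lambda_k(M)$ are listed by decreasing magnitude. Constants in $O(\cdot)$ depend only on $K$ and the numbers $c_0,c_1,c_2$ below.

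\section{Multi-layer mixed membership stochastic block model}\label{sec2}
There are $n$ nodes, $L$ layers and $K$ communities. The rows of the membership matrix $\Pi\in[0,1]^{n\times K}$ are probability vectors. Each community $k$ has a pure node, that is, a node $i$ with $\Pi(i,:)=e_k'$.
\begin{defin}
Let $\rho\in(0,1]$ and let $\mathcal B=\{B_1,\ldots,B_L\}$ consist of symmetric matrices in $[0,1]^{K\times K}$. Put $\Omega_l=\rho\Pi B_l\Pi'$. Under $\mathrm{MLMMSB}(\Pi,\rho,\mathcal B)$, the adjacency matrices $A_l$ are symmetric and the entries
\[
A_l(i,j)\sim\mathrm{Bernoulli}(\Omega_l(i,j)),\qquad i\le j,\quad l\in[L],
\]
are independent.
\end{defin}
By an \emph{edge} we mean any pair $f=(l,\{i,j\})$, with $i=j$ allowed, whether or not it is present in the network. We write $A_f=A_l(i,j)$ and $\Omega_f=\Omega_l(i,j)$, and note that $\Omega_f\le\rho$.

\section{Spectral methods for mixed membership estimation}\label{sec3}
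Let $D_l$ be the diagonal matrix of row sums of $A_l$, which is also the diagonal part of $A_l^2$. The methods SPSum, SPDSoS and SPSoS of \cite{qing} run Algorithm~\ref{alg} with $M$ equal to
\[
A_{\mathrm{sum}}=\sum_{l}A_l,\qquad S_{\mathrm{sum}}=\sum_{l}(A_l^2-D_l),\qquad\text{and}\qquad\sum_{l}A_l^2,
\]
respectively. Step 2 is the successive projection (SP) algorithm \cite{araujo,gillis}.

\begin{algorithm}[h]
\caption{Membership estimation from an aggregate matrix}\label{alg}
\begin{algorithmic}[1]
\Require A symmetric $n\times n$ matrix $M$ and the number $K$.
\State Let the columns of $\hat U$ be orthonormal eigenvectors for $\lambda_1(M),\ldots,\lambda_K(M)$.
\State Select $K$ rows of $\hat U$ in turn, each as far as possible from the linear span of those already selected. Let $\hat{\mathcal I}$ list their indices.
\State Form $\hat U\hat U(\hat{\mathcal I},:)^{-1}$, set its negative entries to zero, and divide each row by its sum. Return the result $\hat\Pi$.
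\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily. The inverse exists because $\hat U$ has rank $K$. If a row vanishes in Step 3, it may be replaced by any probability vector. The per-node error is
\[
\err(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,
\]
where $\mathcal P$ runs over the $K\times K$ permutation matrices. It never exceeds $2$.

\section{Main results}\label{sec4}
We use the balance condition of \cite{qing}. It is written there as $\lambda_K(\Pi'\Pi)=O(n/K)$ and used as a lower bound.
\begin{con}\label{bal}
$K=O(1)$, and $\lambda_K(\Pi'\Pi)\ge c_0n$ for a constant $c_0>0$.
\end{con}
For SPSum, the connectivity matrices must not cancel when added.
\begin{assum}\label{a1}
$|\lambda_K(\sum_lB_l)|\ge c_1L$ for a constant $c_1>0$.
\end{assum}
\begin{thm}[Rate of SPSum]\label{t1}
Under $\mathrm{MLMMSB}(\Pi,\rho,\mathcal B)$, suppose that Condition~\ref{bal} and Assumption~\ref{a1} hold. With probability at least $1-(K+1)(n+L)^{-2}$, the output of SPSum satisfies
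\[
\err(\hat\Pi,\Pi)=O\Big(\sqrt{\frac{\log(n+L)}{\rho nL}}\Big).
\]
\end{thm}
This contains \cite[Theorem 1]{qing}. The failure probability is $o(1/(n+L))$, no relation between $n$ and $L$ is imposed, and the sparsity requirement \cite[Assumption 1]{qing} is not needed.

The other two methods use a weaker assumption on $\mathcal B$.
\begin{assum}\label{a2}
$\lambda_K(\sum_lB_l^2)\ge c_2L$ for a constant $c_2>0$.
\end{assum}
\begin{thm}[Rates of SPDSoS and SPSoS]\label{t2}
Under $\mathrm{MLMMSB}(\Pi,\rho,\mathcal B)$, suppose that Condition~\ref{bal} and Assumption~\ref{a2} hold. Each method satisfies, with probability at least $1-(K+1)(n+L)^{-2}$,
\[
\err(\hat\Pi,\Pi)=O\Big(\sqrt{\frac{\log(n+L)}{\rho^2n^2L}}\Big)+O\Big(\sqrt{\frac{\log(n+L)}{\rho nL}}\Big)+
\begin{cases}O(1/n)&\text{for SPDSoS},\\ O(1/(\rho n))&\text{for SPSoS}.\end{cases}
\]
\end{thm}
Theorems 2 and 3 of \cite{qing} state these bounds without the middle term. They assume in addition that
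\begin{equation}\label{sparse}
\rho^2n^2L\ge\tilde\tau^2\log(n+L),\qquad\text{where }\tilde\tau=\Big\|\sum_l(A_l^2-\Omega_l^2)\Big\|_{\max},
\end{equation}
and, for SPSoS, that $\rho nL\ge\log(n+L)$. Theorem~\ref{t2} gives the stated SPDSoS rate when $\rho n=O(1)$, which is the regime of \cite{leilin}. It gives the stated SPSoS rate when $L\ge\rho n\log(n+L)$.

A term of the middle form also occurs in the eigenvector bound of \cite{xie}. The following two-point bound shows that it cannot be deleted. For lower bounds in a single layer, see \cite{jinke}.
\begin{prop}\label{lower}
Let $K=2$, let every $B_l$ be the identity, and let $n=2r+1\ge3$ and $\rho nL\ge1$. Let $\Pi_x$ have $r$ pure nodes in each community and last row $(x,1-x)$. For $\theta\in(0,1/2]$ put $\varepsilon=\frac14\sqrt{\theta/(\rho nL)}$.
\begin{enumerate}
\item[(a)] For every estimator $\hat\Pi$ there is $x\in\{\theta,\theta+\varepsilon\}$ such that, under $\Pi_x$, we have $\err(\hat\Pi,\Pi_x)\ge\varepsilon$ with probability at least $1/4$.
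\item[(b)] If $L=\rho=1$ and $\theta=n^{-1/2}$, then for both values of $x$, \eqref{sparse} holds with probability tending to one as $n\to\infty$.
\end{enumerate}
\end{prop}
These models satisfy Condition~\ref{bal} and Assumptions~\ref{a1} and~\ref{a2} with $c_0=1/3$ and $c_1=c_2=1$. In case (b), with probability at least $1/4-o(1)$, all hypotheses of \cite[Theorems 2 and 3]{qing} hold and the error is at least $n^{-3/4}/4$. Those theorems assert an error of $O(\sqrt{\log n}/n)$, so they are false as stated. Taking $\theta=1/2$ instead shows that Theorem~\ref{t1} is optimal up to the factor $\sqrt{\log(n+L)}$.

\begin{rem}\label{gap}
Lemmas 2 and 3 of \cite{qing} bound absolute row sums by applying a tail bound for a fixed sign vector to signs that depend on the data. For example, if $K=L=1$ and every edge has probability $1/2$, each row of $A_1-\Omega_1$ has absolute sum $n/2$, whereas Lemma 2 there asserts $O(\sqrt{n\log n})$. The alternative proof of the SPSum rate in \cite{qing} does not use these lemmas.
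\end{rem}

\section{Conclusion}\label{sec5}
The per-node rate of SPSum follows from one count of walks of logarithmic total length. Counting walks whose steps use two edges gives corrected rates for SPDSoS and SPSoS. Under Assumption~\ref{a1}, no method improves on the worst-case rate of SPSum by more than a logarithmic factor. The benefit of squaring is that it needs only Assumption~\ref{a2}. We have not optimized the dependence on $K$, and our induction would need refinement if $K$ grew with $n$.

\appendix
\section{Proofs}\label{proofs}
\subsection{Proof of Theorem \ref{t1}}
Put $q=\lceil\log(n+L)\rceil$. A walk of length $k$ is any sequence of $k+1$ nodes. Given $p$ walks of length $k$ from a node $i$, list their $m=pk$ steps $(u_1,v_1),\ldots,(u_m,v_m)$, one walk after another. Each starting point $u_a$ is then determined by the earlier steps. For a random symmetric matrix $W$ and a number $b$, consider the bound
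\begin{equation}\label{walk}
\sum\Big|\E\prod_{a=1}^mW(u_a,v_a)\Big|\le b^m\qquad\text{for all $i\in[n]$ and $p,k\ge1$ with }m=pk\le4q,
\end{equation}
where the sum is over all such $p$-tuples of walks. This is the only property of the noise that we need.

\begin{lem}\label{count}
If $d=\rho nL\ge4q$, then $W=\sum_l(A_l-\Omega_l)$ satisfies \eqref{walk} with $b=4\sqrt{dq}$.
\end{lem}
\begin{proof}
Expand each factor over the layers, so that each step uses an edge $f$ and contributes $A_f-\Omega_f$. By independence, a term has mean zero unless each of its edges is used at least twice. A remaining term has $s\le m/2$ distinct edges. Its mean is at most $\rho^s$ in absolute value, since $\E|A_f-\Omega_f|^j\le\rho$ for $j\ge2$.

Call a step new if its edge has not been used before. There are at most $2^m$ choices for the set of new steps. A new step can be taken in at most $nL$ ways. Any other step can be taken in at most $m$ ways, since it repeats an earlier edge. As $m\le d$, the sum in \eqref{walk} is at most
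\[
2^m\max_{s\le m/2}(\rho nL)^sm^{m-s}\le2^m(dm)^{m/2}\le(4\sqrt{dq})^m.\qedhere
\]
\end{proof}

In the next two lemmas, Condition~\ref{bal} holds and $Y=\sqrt n\,\hat U$, with $\hat U$ as in Algorithm~\ref{alg}.

\begin{lem}\label{series}
Let $M=\Pi G\Pi'+W$, where $G$ is symmetric, $|\lambda_K(\Pi G\Pi')|\ge\gamma>0$, and $W$ satisfies \eqref{walk} with $0<b\le\gamma/60$. With probability at least $1-(K+1)(n+L)^{-2}$, there is a $K\times K$ matrix $X$ with $\|Y-\Pi X\|_{2\to\infty}=O(b/\gamma)$.
\end{lem}
\begin{proof}
Put $t=\mathrm e^2b$. For $k\le q$ take $p=2\lceil q/k\rceil$, so that $2q\le pk\le4q$. The entries of $\Pi$ lie in $[0,1]$, so \eqref{walk} gives
\[
\E\big[(W^k\Pi)(i,j)^p\big]\le b^{pk},\qquad \E\|W\|^{2q}\le\E\operatorname{tr}W^{2q}\le nb^{2q}.
\]
By Markov's inequality, $\|W\|\le t$ and $\|W^k\Pi\|_{\max}\le t^k$ for all $k\le q$, except with probability at most
\[
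(nKq+n)\mathrm e^{-4q}\le(K+1)(n+L)^{-2}.
\]
Assume these bounds hold. For $k>q$ we have $\|W^k\Pi\|_{\max}\le\sqrt n\,t^k$ and $\sqrt n\le2^k$. Hence
\begin{equation}\label{powers}
\|W^k\Pi\|_{\max}\le(2t)^k\qquad\text{for every }k\ge1.
\end{equation}

Let $y$ be a column of $Y$, with eigenvalue $\mu$. By Weyl's inequality, adding $W$ moves each singular value by at most $\|W\|$. Thus $|\mu|\ge\gamma-t\ge\gamma/2\ge4t$. The equation $My=\mu y$ reads
\[
(I-W/\mu)y=\Pi x,\qquad\text{where }x=G\Pi'y/\mu.
\]
Since $\sqrt{c_0n}\,\|x\|\le\|\Pi x\|\le2\|y\|=2\sqrt n$, we have $\|x\|_1=O(1)$. Inverting $I-W/\mu$ by its geometric series and using \eqref{powers} gives
\[
\|y-\Pi x\|_{\max}=\Big\|\sum_{k\ge1}\mu^{-k}W^k\Pi x\Big\|_{\max}\le\|x\|_1\sum_{k\ge1}\Big(\frac{2t}{|\mu|}\Big)^k=O(b/\gamma).
\]
Take these $K$ vectors $x$ as the columns of $X$.
\end{proof}

\begin{lem}\label{sp}
If $\|Y-\Pi X\|_{2\to\infty}\le\eta$ for some $K\times K$ matrix $X$, then $\err(\hat\Pi,\Pi)=O(\eta)$.
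\end{lem}
\begin{proof}
We will modify $X$ in $K$ rounds, each of which multiplies $\eta$ by a constant. Since the error is at most $2$, we may assume that $\eta$ is small enough to stay below $1/8$ throughout. For a unit vector $v$ we have $\|Yv\|=\sqrt n$ and $\|(Y-\Pi X)v\|\le\eta\sqrt n$. The singular values of $\Pi$ lie in $[\sqrt{c_0n},\sqrt n]$. So in every round,
\begin{equation}\label{sv}
\text{the singular values of $X$ lie in }[1/2,\,2/\sqrt{c_0}].
\end{equation}

Write $y_i$ and $x_k$ for the rows of $Y$ and $X$. Suppose that the first $s<K$ rows of $Y$ selected by SP are exactly $x_1,\ldots,x_s$. This is vacuous for $s=0$. Let $z_k$ be the projection of $x_k$ onto the orthogonal complement of their span, so that $z_1=\cdots=z_s=0$. For $k>s$ and $j\ne k$, both $z_k$ and $z_k-z_j$ are combinations of rows of $X$ with coefficient $1$ on $x_k$. By \eqref{sv}, both have norm at least $1/2$.

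Put $\nu=\max_k\|z_k\|\in[1/2,2/\sqrt{c_0}]$. Let $i$ be the next node selected, and put $\pi=\Pi(i,:)$ and $z=\sum_k\pi_kz_k$. SP could have selected any pure node, so
\[
\|z\|\ge\nu-2\eta\ge\nu/2.
\]
As $\|z\|\le\nu\sum_{k>s}\pi_k$, some $k>s$ has $\pi_k\ge1/(2K)$. The variance identity now gives
\[
\frac{\pi_k(1-\pi_k)}4\le\sum_{a<j}\pi_a\pi_j\|z_a-z_j\|^2=\sum_j\pi_j\|z_j\|^2-\|z\|^2\le\nu^2-(\nu-2\eta)^2\le4\nu\eta.
\]
Thus $1-\pi_k=O(\eta)$, and so $\|y_i-x_k\|=O(\eta)$. Replace row $k$ of $X$ by $y_i$, and exchange the community labels $k$ and $s+1$. Each row of $\Pi X$ moves by $O(\eta)$, and our supposition now holds for $s+1$.

After $K$ rounds, $X=Y(\hat{\mathcal I},:)$ and $\|Y-\Pi\mathcal PX\|_{2\to\infty}=O(\eta)$, where $\mathcal P$ records the relabelling. By \eqref{sv}, each row of $\hat U\hat U(\hat{\mathcal I},:)^{-1}=YX^{-1}$ is within $O(\eta)$ of the corresponding row $\pi$ of $\Pi\mathcal P$. Setting negative entries to zero does not increase its $l_1$ distance from $\pi$. Normalizing the resulting row $w$ moves it by $|\|w\|_1-1|\le\|w-\pi\|_1$, which at most doubles that distance.
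\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
The singular value decomposition of $\Pi$ shows that
\begin{equation}\label{signal}
|\lambda_K(\Pi G\Pi')|\ge c_0n\,|\lambda_K(G)|.
\end{equation}
For $M=A_{\mathrm{sum}}$ we may therefore take $G=\rho\sum_lB_l$ and $\gamma=c_0c_1d$, where $d=\rho nL$. Put $b=4\sqrt{dq}$. If $d<4q$ or $b>\gamma/60$, then $\sqrt{q/d}$ is bounded below by a positive constant, and the claim follows from $\err\le2$. Otherwise Lemmas~\ref{count}--\ref{sp} give $\err(\hat\Pi,\Pi)=O(b/\gamma)=O(\sqrt{q/d})$ with the stated probability.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
Only the count changes. Put
\[
\delta=\rho n,\qquad h=2\delta^2L,\qquad g=16q(1+\delta).
\]
For SPDSoS let $\beta=\rho^2nL$. For SPSoS let $\beta=\rho nL$ and assume $\delta\ge1$, since the claim is otherwise trivial.

\begin{lem}\label{count2}
If $g\le h$, then for either method $W=M-\sum_l\Omega_l^2$ satisfies \eqref{walk} with $b=10(\sqrt{gh}+\beta)$.
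\end{lem}
\begin{proof}
A \emph{wedge} from $u$ to $v$ is a choice of a layer $l$ and a middle node $w$. Its first edge is $(l,\{u,w\})$ and its second is $(l,\{w,v\})$. These coincide exactly when $u=v$, and for SPDSoS we exclude such wedges. Then $W(u,v)$ equals $\Delta(u,v)$ plus the sum, over wedges from $u$ to $v$, of
\[
A_l(u,w)A_l(w,v)-\E[A_l(u,w)A_l(w,v)].
\]
Here $\Delta=\E M-\sum_l\Omega_l^2$ is diagonal. Its entry at $u$ is $-\sum_{l,w}\Omega_l(u,w)^2$ for SPDSoS and $\sum_{l,w}\Omega_l(u,w)(1-\Omega_l(u,w))$ for SPSoS. In both cases $\|\Delta\|_{\max}\le\beta$.

Expand \eqref{walk} accordingly. Each step is a wedge or a \emph{pause}, which contributes a diagonal entry of $\Delta$. A term with $s$ distinct edges and $m_0$ pauses has mean at most $2^m\rho^s\beta^{m_0}$ in absolute value. Indeed, multiplying out the centered factors gives at most $2^m$ products, and the mean of each contains the factor $\Omega_f$ at least once for every edge $f$ used.

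Link two wedge steps when they share an edge, and call the connected components \emph{clusters}. Each cluster lies in one layer. By independence, we may discard every term having a cluster of size one. Call an edge old if an earlier step used it, and sort the steps into five types. For fixed earlier steps, the weight below bounds the sum over the choices of the step, with a factor $\rho$ for each new edge and $\beta$ for a pause.
\begin{center}
\begin{tabular}{cll}
\toprule
Type&Step&Weight\\
\midrule
0&pause&$\beta$\\
1&no old edge, earliest in its cluster&$2\delta^2L=h$\\
2&no old edge, not earliest in its cluster&$2\delta^2m$\\
3&second edge old&$4m$\\
4&first edge old, second edge new&$2m\delta$\\
\bottomrule
\end{tabular}
\end{center}
To check the table, note that within one layer the wedges with no old edge have total weight at most $\delta^2$ for SPDSoS and $\delta^2+\delta\le2\delta^2$ for SPSoS. Type 1 has $L$ choices of layer, whereas type 2 must use the layer of an earlier step. There are at most $2m$ old edges. One of them and its orientation determine a step of type 3. One of them and the node $v$ determine a step of type 4.

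Let $m_j$ be the number of steps of type $j$. Then
\[
m_1\le m_2+m_3+m_4\qquad\text{and}\qquad m_2\le m_3.
\]
The first inequality holds because each of the $m_1$ clusters has at least two steps. For the second, insert the wedges in order and follow the number of components. It rises by one at types 1 and 2. All earlier wedges through a given edge lie in one component, so it falls by at most one at type 3 and is unchanged at type 4. Its final value is $m_1$, whence $m_1\ge m_1+m_2-m_3$.

For a fixed sequence of types, these inequalities, together with $m\le4q$ and $g\le h$, bound the product of the weights by
\[
\beta^{m_0}h^{m_1}(4m)^{m_2+m_3+m_4}\delta^{2m_2+m_4}
\le\beta^{m_0}h^{m_1}g^{m_2+m_3+m_4}
\le\beta^{m_0}(gh)^{(m-m_0)/2}\le(\sqrt{gh}+\beta)^m.
\]
There are at most $5^m$ sequences of types. Restoring the factor $2^m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
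We have $\sum_l\Omega_l^2=\Pi G\Pi'$, where
\[
G=\rho^2\sum_lB_l\Pi'\Pi B_l\succeq c_0c_2\rho^2nL\,I.
\]
By \eqref{signal} we may take $\gamma=c_0^2c_2\delta^2L$. With $b$ as in Lemma~\ref{count2},
\[
\frac b\gamma=O\Big(\sqrt{\frac{q(1+\delta)}{\delta^2L}}+\frac{\beta}{\delta^2L}\Big),
\]
which is the claimed rate. If $g>h$ or $b>\gamma/60$, this rate is bounded below by a positive constant and there is nothing to prove. Otherwise apply Lemmas~\ref{count2}, \ref{series} and~\ref{sp}.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}
\begin{proof}
(a) We use Le Cam's two-point method. The two models differ only on the $nL$ edges at node $n$. Each has probability $\rho\phi(x)$, where $\phi(x)$ is $x$, $1-x$ or $x^2+(1-x)^2$. Each $\phi$ is $2$-Lipschitz on $[0,1]$ and has $\phi(\theta)\in[\theta,1-\theta]$. Under $\Pi_\theta$, these edges therefore have variance at least $\rho\theta/2$.

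The Kullback--Leibler divergence satisfies $\mathrm{KL}(\mathrm{Bernoulli}(a)\,\|\,\mathrm{Bernoulli}(a_0))\le(a-a_0)^2/(a_0(1-a_0))$. So the divergence between the two networks is at most
\[
nL\,\frac{(2\rho\varepsilon)^2}{\rho\theta/2}=\frac12.
\]
By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$. Since $\err(\Pi_\theta,\Pi_{\theta+\varepsilon})=2\varepsilon$, the two events $\{\err(\hat\Pi,\Pi_x)<\varepsilon\}$ are disjoint. Their probabilities under the respective models thus sum to at most $3/2$, and one of them is at most $3/4$.

(b) Now only the edges at node $n$ are random. Every absolute row sum of $A_1-\Omega_1$ is therefore at most $Z=\sum_j|A_1(n,j)-\Omega_1(n,j)|$. The identity
\[
A_1^2-\Omega_1^2=(A_1-\Omega_1)A_1+\Omega_1(A_1-\Omega_1)
\]
gives $\tilde\tau\le2Z$. Each summand of $Z$ has mean $2\phi(x)(1-\phi(x))\le4x$, and $x\le2n^{-1/2}$, so $\E Z\le8\sqrt n$. By Markov's inequality, \eqref{sparse} fails with probability at most $16\sqrt{\log(n+1)/n}$.
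\end{proof}

\end{document}
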